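# A Short Proof of the Risk Bounds for Label Distribution Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Label distribution learning (LDL) predicts a probability vector over the labels. Wang and Geng (2019) established its learnability through risk bounds for three algorithms: AA-kNN, AA-BP and SA-ME. This paper gives a shorter and more elementary proof of these bounds by working in the maximum norm. In that norm a single coordinate controls the change in the loss, so the vector contraction step becomes a choice between two hypotheses and needs no Khintchine inequality. For AA-kNN, a classical volume count suffices. Apart from elementary inequalities, the proof of the risk bounds quotes only McDiarmid's inequality. All three bounds come out stronger, and the original classification guarantees follow. We also show that a hypothesis of the AA-BP bound is misstated in the original, and prove the bound with the hypothesis corrected.

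## Introduction

In LDL (Geng 2016), each training instance carries a distribution recording how well each label describes it. The central result of Wang and Geng (2019), abbreviated WG below, is that three standard LDL algorithms generalize. We take these three risk bounds, their Theorems 2, 5 and 7, as the main theorem.

Much of the work in their proof lies in the results it quotes. For AA-BP and SA-ME, it estimates Euclidean Lipschitz constants and applies the vector contraction inequality of Maurer (2016), whose constant comes from the sharp Khintchine inequality (Szarek 1976). It also quotes a complexity bound for neural networks. For AA-kNN, it uses a grid, a lemma on sparsely occupied cells, an optimization of the mesh, and a separate argument for $k=1$.

We avoid these quoted results. The contributions are as follows.

1) We prove the AA-BP and SA-ME bounds from one derivative of the softmax and one short lemma, proved in full. The same lemma handles the hidden layer.
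2) We obtain the AA-kNN bound from a known packing argument, with no cases and no parameter to tune.
3) We recover the three error probability bounds of WG in a few lines.

Table 1 compares the results, in notation defined below.

**Table 1: The AA-kNN bound and the two complexity terms**

| Algorithm | WG | This paper |
|---|---|---|
| AA-kNN | $\frac{4c\sqrt d}{\delta}\left(\frac{2k}{n}\right)^{1/(d+1)}$ | $\frac{2c\sqrt d}{\delta}\left(\frac{k}{n+1}\right)^{1/d}$ |
| AA-BP | $8\sqrt2\,m^2L_\sigma B_0B_1M/\sqrt n$ | $8mL_\sigma B_0B_1M/\sqrt n$ |
| SA-ME | $2(\sqrt{2m}+\sqrt2)\,mM/\sqrt n$ | $4mM/\sqrt n$ |

One correction is necessary. The network bound that WG quote (Gao and Zhou 2016, Theorem 3 of the arXiv version) assumes an $\ell_1$ constraint on the output weights and an activation with $\sigma(0)=0$. WG print an $\ell_2$ constraint and omit the second condition, and their AA-BP bound is false under that literal reading. We use the hypotheses of Gao and Zhou. The appendices give a counterexample and a valid bound under the printed hypotheses.

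After reviewing earlier work and fixing notation, we prove the three risk bounds and then turn to classification.

## Related Work

Contraction inequalities remove a Lipschitz loss from a Rademacher average. Meir and Zhang (2003) give a simple proof of the scalar inequality that replaces one summand at a time. Maurer (2016) extends their method to vectors by bounding the Euclidean norm by the first absolute moment of a random signed sum. Foster and Rakhlin (2019) treat losses that are Lipschitz in the maximum norm, using chaining and fat-shattering dimensions. Their bound depends better on the number of labels, at the cost of logarithms and a worst-case complexity.

Our Lemma 3 keeps the replacement scheme of Meir, Zhang and Maurer, and up to a factor $\sqrt2$ its statement follows from Maurer's. The simplification is in the replacement step, which here needs no moment inequality and is as short as the scalar one. The Lipschitz behavior of the softmax in the maximum norm is known; see, for example, Epasto et al. (2020) and Gonon et al. (2023, Appendix G).

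Bounding nearest neighbor distances by packing balls of half the neighbor radius is also a known method (Evans, Jones, and Schmidt 2002; Liitiäinen, Lendasse, and Corona 2008; Biau and Devroye 2015). We only apply it to AA-kNN. Likewise, the multi-class plug-in theorem has a standard one-line proof (see Hsu 2020), which we reproduce and do not claim to improve.

## Preliminary

Let $\mathcal X\subseteq\mathbb R^d$, let there be $m\ge2$ labels, and let $\Delta\subset\mathbb R^m$ be the probability simplex. The target is a function $\eta:\mathcal X\to\Delta$. The sample $S$ consists of independent points $\mathbf x_1,\dots,\mathbf x_n\sim\mathcal D$ and their values $\eta(\mathbf x_i)$. Put $M=\max_i\|\mathbf x_i\|_2$ and fix $\delta\in(0,1)$. We make the usual measurability assumptions.

For a loss $\ell$ and a predictor $f:\mathcal X\to\Delta$, write
$$L_{\mathcal D}(f)=\mathbb E_{\mathbf x}\,\ell(f(\mathbf x),\eta(\mathbf x)),\qquad L_S(f)=\frac1n\sum_i\ell(f(\mathbf x_i),\eta(\mathbf x_i)).$$

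The softmax is $\mathrm{SF}_j(\mathbf p)=e^{p_j}/\sum_l e^{p_l}$. For a class $\mathcal H$ of maps $\mathcal X\to\mathbb R^m$, let $\mathcal H_j$ be the class of their $j$-th coordinates. Let $\ell\circ\mathrm{SF}\circ\mathcal H$ be the class of functions $\mathbf x\mapsto\ell(\mathrm{SF}(h(\mathbf x)),\eta(\mathbf x))$ with $h\in\mathcal H$.

With independent uniform signs $\epsilon_i$, the Rademacher complexity of a real-valued class $\mathcal G$ is
$$\hat{\mathcal R}(\mathcal G)=\mathbb E_\epsilon\sup_{g\in\mathcal G}\frac1n\sum_i\epsilon_i g(\mathbf x_i).$$
For linear functions, the Cauchy–Schwarz inequality gives
$$\mathbb E_\epsilon\sup_{\|\mathbf v\|_2\le B}\frac1n\sum_i\epsilon_i\,\mathbf v\cdot\mathbf x_i
\le\frac Bn\Big(\mathbb E_\epsilon\Big\|\sum_i\epsilon_i\mathbf x_i\Big\|_2^2\Big)^{1/2}\le\frac{BM}{\sqrt n}.\tag{1}$$

The next lemma is standard (Bartlett and Mendelson 2002). Its proof is included in the appendices.

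**Lemma 1.** *Let the functions in $\mathcal G$ take values in $[0,\mu]$. With probability at least $1-\delta$, every $g\in\mathcal G$ satisfies*
$$\mathbb E\,g(\mathbf x)\le\frac1n\sum_i g(\mathbf x_i)+2\hat{\mathcal R}(\mathcal G)+3\mu\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

## Risk Bounds for the Three Algorithms

### AA-kNN

Let $\mathcal X=[0,1]^d$ and $1\le k\le n$. The prediction $\tilde\eta(\mathbf x)$ is the average of $\eta$ over the $k$ sample points nearest to $\mathbf x$ in Euclidean distance, with ties broken arbitrarily.

**Theorem 2.** *Let each $\eta_j$ be $c_j$-Lipschitz in the Euclidean norm, and put $c=\sum_jc_j$. With probability at least $1-\delta$,*
$$\mathbb E_{\mathbf x}\|\eta(\mathbf x)-\tilde\eta(\mathbf x)\|_1\le\frac{2c\sqrt d}{\delta}\Big(\frac{k}{n+1}\Big)^{1/d}.$$

*Proof.* Call the test point $\mathbf x_0$. For $0\le i\le n$, let $r_i$ be the $k$-th smallest $\ell_\infty$ distance from $\mathbf x_i$ to the other $n$ points. The open cube with center $\mathbf x_i$ and side $r_i$ lies in $[-\frac12,\frac32]^d$.

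No point lies in $k+1$ of these cubes. Otherwise the center $\mathbf x_i$ of the largest of them would have $k$ other centers at $\ell_\infty$ distance less than $r_i$. Comparing volumes gives $\sum_{i=0}^n r_i^d\le k2^d$. The $r_i$ are identically distributed, so
$$\mathbb E\,r_0\le(\mathbb E\,r_0^d)^{1/d}\le2\Big(\frac k{n+1}\Big)^{1/d}.$$

At least $k$ sample points lie within Euclidean distance $\sqrt d\,r_0$ of $\mathbf x_0$, so its $k$ nearest neighbors do too. Hence $\|\eta(\mathbf x_0)-\tilde\eta(\mathbf x_0)\|_1\le c\sqrt d\,r_0$. Average over $\mathbf x_0$ and apply Markov's inequality over $S$. □

Since $k/(n+1)<1$, this implies Theorem 2 of WG.

### AA-BP

AA-BP uses the loss $\|f(\mathbf x)-\eta(\mathbf x)\|_2^2$ and predictors $f=\mathrm{SF}\circ h$, where
$$h_j(\mathbf x)=\sum_{r=1}^K w_{j,r}\,\sigma(\mathbf v_r\cdot\mathbf x),\qquad\|\mathbf w_j\|_1\le B_1,\quad\|\mathbf v_r\|_2\le B_0.$$
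The width $K$ is arbitrary, and $\sigma$ is $L_\sigma$-Lipschitz with $\sigma(0)=0$. The following lemma removes both the loss and the activation.

**Lemma 3.** *Let $\mathcal H$ be any class of maps $\mathcal X\to\mathbb R^m$, where $m=1$ is allowed. Let $\phi_1,\dots,\phi_n:\mathbb R^m\to\mathbb R$ be $L$-Lipschitz in the maximum norm. Then*
$$\mathbb E_\epsilon\sup_{h\in\mathcal H}\frac1n\sum_i\epsilon_i\phi_i(h(\mathbf x_i))\le L\sum_j\hat{\mathcal R}(\mathcal H_j).$$

*Proof.* Rescale so that $L=1$. There are only finitely many sign patterns, so finite subclasses approximate the left side and we may assume $\mathcal H$ finite. Let $\boldsymbol\xi_1,\dots,\boldsymbol\xi_n$ be fresh independent uniform vectors in $\{\pm1\}^m$. We claim that for each $i$ and every $A:\mathcal H\to\mathbb R$,
$$\mathbb E_{\epsilon_i}\max_h\big[A(h)+\epsilon_i\phi_i(h(\mathbf x_i))\big]\le\mathbb E_{\boldsymbol\xi_i}\max_h\big[A(h)+\boldsymbol\xi_i\cdot h(\mathbf x_i)\big].\tag{2}$$

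Let $h^+$ and $h^-$ be maximizers on the left for $\epsilon_i=1$ and $\epsilon_i=-1$. Put $\mathbf a=h^+(\mathbf x_i)-h^-(\mathbf x_i)$, and choose a coordinate $j$ and a sign $\tau$ with $\tau a_j=\|\mathbf a\|_\infty$. By the Lipschitz condition, the left side of (2) is at most
$$\tfrac12\big(A(h^+)+A(h^-)+\tau a_j\big).$$
On the right side, choose $h^+$ when $\xi_{ij}=\tau$ and $h^-$ otherwise. The other coordinates of $\boldsymbol\xi_i$ are independent of this choice and average to zero. The choice therefore achieves exactly the displayed value, which proves (2).

Apply (2) for $i=1,\dots,n$ in turn, conditioning on the other signs and taking $A$ to be the sum of the other $n-1$ current terms. This gives
$$\mathbb E\max_h\sum_i\epsilon_i\phi_i(h(\mathbf x_i))\le\mathbb E\max_h\sum_j\sum_i\xi_{ij}h_j(\mathbf x_i)\le n\sum_j\hat{\mathcal R}(\mathcal H_j).\qquad\square$$

To apply the lemma, differentiate $\mathbf s=\mathrm{SF}(\mathbf p+t\mathbf a)$ with respect to $t$:
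$$(\ln s_j)'=a_j-\mathbf s\cdot\mathbf a.\tag{3}$$

**Theorem 4.** *Let $\ell(\cdot,\mathbf u)$ be $L_\ell$-Lipschitz on $\Delta$ in the $\ell_1$ norm for every $\mathbf u\in\Delta$. For any class $\mathcal H$,*
$$\hat{\mathcal R}(\ell\circ\mathrm{SF}\circ\mathcal H)\le L_\ell\sum_j\hat{\mathcal R}(\mathcal H_j).$$

*Proof.* Mean absolute deviation is at most standard deviation, so (3) gives
$$\|\mathbf s'\|_1=\sum_js_j|a_j-\mathbf s\cdot\mathbf a|\le\Big(\sum_js_ja_j^2\Big)^{1/2}\le\|\mathbf a\|_\infty.$$
Thus $\ell(\mathrm{SF}(\cdot),\eta(\mathbf x_i))$ is $L_\ell$-Lipschitz in the maximum norm, and Lemma 3 applies. □

This improves Theorem 3 of WG by a factor $2\sqrt2\,m$. It also covers Euclidean Lipschitz losses, since $\|\cdot\|_2\le\|\cdot\|_1$.

**Theorem 5.** *With probability at least $1-\delta$, every AA-BP predictor $f$ satisfies*
$$L_{\mathcal D}(f)\le L_S(f)+\frac{8mL_\sigma B_0B_1M}{\sqrt n}+6\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

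*Proof.* For $\|\mathbf v\|_2\le B_0$, put $Z(\mathbf v)=\frac1n\sum_i\epsilon_i\sigma(\mathbf v\cdot\mathbf x_i)$. Since $Z(\mathbf 0)=0$, we have $\sup|Z|\le\sup Z+\sup(-Z)$. The symmetry of the signs, the scalar case of Lemma 3, and (1) give
$$\hat{\mathcal R}(\mathcal H_j)\le B_1\,\mathbb E\sup|Z|\le2B_1\,\mathbb E\sup Z\le\frac{2L_\sigma B_0B_1M}{\sqrt n}.\tag{4}$$
On $\Delta$, the squared loss is at most $2$. Its partial derivatives lie in $[-2,2]$, so $L_\ell=2$. Apply Theorem 4 and Lemma 1. □

### SA-ME

SA-ME uses predictors $f=\mathrm{SF}\circ h$ with $h_j(\mathbf x)=\mathbf w_j\cdot\mathbf x$ and $\|\mathbf w_j\|_2\le1$. The loss of a prediction $\mathbf s$ against a target $\mathbf u$ is $\mathrm{KL}(\mathbf u,\mathbf s)=\sum_ju_j\ln(u_j/s_j)$.

**Theorem 6.** *For any class $\mathcal H$,*
$$\hat{\mathcal R}(\mathrm{KL}\circ\mathrm{SF}\circ\mathcal H)\le2\sum_j\hat{\mathcal R}(\mathcal H_j).$$

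*Proof.* By (3), the derivative of $\mathrm{KL}(\mathbf u,\mathbf s)$ in $t$ is $(\mathbf s-\mathbf u)\cdot\mathbf a$, which has absolute value at most $2\|\mathbf a\|_\infty$. Apply Lemma 3. □

**Theorem 7.** *Suppose, as in WG, that the loss of the SA-ME predictors is bounded by $b$. With probability at least $1-\delta$, every such predictor $f$ satisfies*
$$L_{\mathcal D}(f)\le L_S(f)+\frac{4mM}{\sqrt n}+3b\sqrt{\frac{\ln(1/\delta)}{2n}}.$$

*Proof.* By (1), $\hat{\mathcal R}(\mathcal H_j)\le M/\sqrt n$. Apply Theorem 6 and Lemma 1. □

This completes the proof of the three risk bounds.

## From LDL to Classification

Suppose now that the label of $\mathbf x$ is drawn from $\eta(\mathbf x)$. Let $\operatorname{err}(f)$ be the error probability of predicting a label that maximizes $f(\mathbf x)$. The Bayes error and its empirical counterpart are
$$L^*=1-\mathbb E\max_j\eta_j(\mathbf x),\qquad\hat L=1-\frac1n\sum_i\max_j\eta_j(\mathbf x_i).$$

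### The Plug-in Decision Theorem

**Theorem 8** (WG, Theorem 9)**.** *Every predictor $f$ satisfies*
$$\operatorname{err}(f)-L^*\le\mathbb E\|\eta(\mathbf x)-f(\mathbf x)\|_1.$$

*Proof.* Fix $\mathbf x$. Let $j$ maximize $\eta(\mathbf x)$, and let $l$ be the predicted label. The conditional excess error is $\eta_j-\eta_l\ge0$, which vanishes if $j=l$. Otherwise $f_l\ge f_j$ gives
$$\eta_j-\eta_l\le(\eta_j-f_j)+(f_l-\eta_l)\le\min\big\{\|\eta-f\|_1,\ \sqrt2\,\|\eta-f\|_2\big\}.\tag{5}$$
Take expectations. □

### Error Probability Bounds

**Theorem 9.** *Under the hypotheses of Theorem 2, 5 or 7, let $U$ be the right side of that theorem with $\delta/2$ in place of $\delta$. Put $\beta=\sqrt{\ln(2/\delta)/(2n)}$. For each algorithm, the corresponding bound holds with probability at least $1-\delta$:*
$$\operatorname{err}(\tilde\eta)\le U+\hat L+\beta\qquad\text{for AA-kNN},$$
$$\operatorname{err}(f)\le\sqrt{2(U+\hat L+\beta)}\qquad\text{for all predictors } f\text{ of AA-BP or SA-ME}.$$

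*Proof.* McDiarmid's inequality gives $L^*\le\hat L+\beta$ with probability at least $1-\delta/2$. Intersect this event with that of the risk bound. For AA-kNN, Theorem 8 finishes the proof.

For the other two algorithms, (5) shows that the square of the conditional excess error is at most twice the loss. For SA-ME this uses Pinsker's inequality, $\|\mathbf u-\mathbf s\|_1^2\le2\,\mathrm{KL}(\mathbf u,\mathbf s)$ for $\mathbf u,\mathbf s\in\Delta$ (Cover and Thomas 2006). Jensen's inequality then gives $(\operatorname{err}(f)-L^*)^2\le2L_{\mathcal D}(f)\le2U$. Since $\operatorname{err}(f)\le1$,
$$\operatorname{err}(f)^2\le(\operatorname{err}(f)-L^*)^2+2L^*\le2(U+\hat L+\beta).\qquad\square$$

As $m\ge2$, a term-by-term comparison gives Theorems 12–14 of WG.

## Conclusion

The risk bounds for AA-BP and SA-ME follow from a choice between two hypotheses and the derivative of the log-softmax. The bound for AA-kNN follows from a volume count. The shorter proof also saves a factor of order $m$ for AA-BP and $\sqrt m$ for SA-ME, and improves the AA-kNN exponent from $1/(d+1)$ to $1/d$. These gains carry over to classification.

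## Appendices

### Proof of Lemma 1

McDiarmid's inequality (McDiarmid 1989) states the following. If a function $\Psi$ of $n$ independent variables changes by at most $\alpha$ when one variable is changed, then $\Psi\le\mathbb E\Psi+\alpha\sqrt{n\ln(1/\delta)/2}$ with probability at least $1-\delta$.

Put $\Phi=\sup_g\big(\mathbb E\,g-\frac1n\sum_ig(\mathbf x_i)\big)$, and let $(\mathbf x_i')$ be an independent copy of the sample. Swapping $\mathbf x_i$ and $\mathbf x_i'$ preserves the joint law, so
$$\mathbb E\Phi\le\mathbb E\sup_g\frac1n\sum_i\big(g(\mathbf x_i')-g(\mathbf x_i)\big)=\mathbb E\sup_g\frac1n\sum_i\epsilon_i\big(g(\mathbf x_i')-g(\mathbf x_i)\big)\le2\,\mathbb E\hat{\mathcal R}(\mathcal G).$$
Changing one point changes each of $\Phi$ and $\hat{\mathcal R}(\mathcal G)$ by at most $\mu/n$. Apply McDiarmid's inequality to $\Psi=\Phi-2\hat{\mathcal R}(\mathcal G)$ with $\alpha=3\mu/n$. □

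### The Weight Constraint for AA-BP

**The printed statement fails.** Suppose only that $\|\mathbf w_j\|_2\le B_1$. Take $m=2$, $\sigma(z)=z$, $B_0=B_1=1$, $d=2n$ and $K=100d$. Let $\mathcal D$ be uniform on the standard basis of $\mathbb R^d$, and let $\eta\equiv(1,0)$.

Given any sample, let $\mathbf v$ have entry $1/\sqrt d$ at the sampled coordinates and $-1/\sqrt d$ elsewhere. Set every $\mathbf v_r=\mathbf v$, and take $\mathbf w_1=K^{-1/2}(1,\dots,1)$ and $\mathbf w_2=\mathbf 0$. Then $h_1=10$ on the sample. On the remaining basis vectors, which have total mass at least $1/2$, we have $h_1=-10$. Hence
$$L_S(f)=2(1+e^{10})^{-2}<0.01,\qquad L_{\mathcal D}(f)\ge(1+e^{-10})^{-2}>0.99.$$
The printed theorem bounds the difference by $32\sqrt{2/n}+6\sqrt{\ln(2/\delta)/(2n)}$. For large $n$, it therefore fails on every sample.

**A valid bound under the printed hypotheses.** If $\|\mathbf w_j\|_2\le B_1$, then $\|\mathbf w_j\|_1\le\sqrt K B_1$. If $\sigma(0)\ne0$, subtract from $Z$ the term $\frac{\sigma(0)}n\sum_i\epsilon_i$, whose expected absolute value is at most $|\sigma(0)|/\sqrt n$. With these two changes in (4), Theorem 5 holds with complexity term
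$$\frac{4m\sqrt K\,B_1\big(2L_\sigma B_0M+|\sigma(0)|\big)}{\sqrt n}.$$
In particular, the printed bound does hold when $\sigma(0)=0$ and $K\le2m^2$. By Theorem 4 and Lemma 1, it also holds for every network class satisfying the scalar complexity estimate that WG quote. Our proof thus covers every case in which theirs is valid.
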